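# Importance Sampling for Single and Multi-Player Performative Prediction: Spurious Equilibria and Sharp Sample Sizes

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang, Hou and Zhang compute plug-in equilibria of performative games by drawing $n$ points per player from a fixed proposal and reweighting them for every candidate decision. We ask how large $n$ must be before the sampled problem has no wrong solutions, and find that the answer differs between one player and two.

For strongly monotone games with a $d$-dimensional Gaussian location atlas and nonnegative quadratic losses, we attach a *reaction index* to each player. If all indices are positive, as is the case for a single player, polynomially many draws suffice. If one is negative, the sampled game has $\exp(\Omega(d/\log n))$ strict interior Nash equilibria at constant distance from the correct one. They persist from $n=d^6$ up to a sharp threshold $\log n\sim\kappa\sqrt d$, with $\kappa$ explicit.

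For one player and an arbitrary atlas, we characterize the sample size under the best proposal, up to a dimension factor, a logarithm and the accuracy parameter. Subtracting a constant from the loss can raise it from $O(d)$ to $e^{\Theta(\sqrt d)}$.

## 1 Introduction

In *performative prediction*, deploying a model changes the population on which it is evaluated [2]. A lender's scoring rule changes how applicants behave, and when several lenders compete, each rule also changes the applicants seen by the others [3]. The plug-in approach fits a parametric family of distribution maps, called an atlas, and then optimizes as if the fit were correct [4].

The fitted problem still has to be solved, and its sampling distribution moves with the decision $\theta$. Zhang, Hou and Zhang [1, Section 4.1.2] handle this by importance sampling. Player $i$ draws $Z_1^i,\dots,Z_n^i$ once from a proposal $q_i$ and replaces its risk by
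$$
\widehat{\mathrm{PR}}_i(\theta)=\frac1n\sum_{k=1}^n\frac{p_i(\theta,Z_k^i)}{q_i(Z_k^i)}\,\ell_i(\theta,Z_k^i),\tag{1}
$$
where $p_i(\theta,\cdot)$ is the fitted density. In their fixed-dimensional theory, this step is negligible once $n$ dominates the number $N$ of real observations, whatever the number of players [1, Theorem 7].

**How many draws does it take before the sampled game has no wrong equilibria?**

For any one value of $\theta$, about $\exp\{\mathrm{KL}(p_i(\theta,\cdot)\,\|\,q_i)\}$ draws are needed [6]. One might expect uniformity in $\theta$ to cost only a further polynomial in the dimension. We show that this can fail badly even when all these divergences are bounded.

### 1.1 Overview of our results

#### 1.1.1 Nash Equilibria

A bounded decision that points toward one Gaussian draw gives that draw a weight of order $e^{c\sqrt d}$. If the loss is nonnegative, the draw acts as a tax, and its owner moves away from it. In a game, the other players react to that move, and their reaction can raise the weight again. The reaction index records whether this loop sustains itself.

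**Theorem 1 (Games, informal).** *Consider a strongly monotone game with a Gaussian location atlas and nonnegative quadratic losses. If all reaction indices are positive, every solution of the sampled first-order equations is accurate after polynomially many draws, and after nearly $d$ draws for losses of order one. If some index is negative, there is an explicit $\kappa>0$ such that distant interior Nash equilibria exist for $d^6\le n\le e^{(\kappa-\eta)\sqrt d}$ and do not exist for $n\ge e^{(\kappa+\eta)\sqrt d}$.*

A negative index occurs in the two-player version of the squared-loss location model simulated in [1]. It can occur with arbitrarily weak performative effects, and with the equilibrium distribution itself as the proposal.

#### 1.1.2 Performative Optimality

For one player, the sign of the loss takes over the role of the index.

**Theorem 2 (One player, informal).** *Under the best proposal, the sample size for losses in $[0,1]$ is governed by the smooth max-information of the atlas. For losses in $[-1,0]$, it is governed by a trimmed version of the Shtarkov integral $\int\sup_\theta p_\theta$. For $N(\theta,I_d)$ with $\|\theta\|\le R$, the two sample sizes are $O(d)$ and $e^{R\sqrt d+O(\log d)}$.*

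### 1.2 Related Work

**Performative prediction.** Plug-in optimization is due to Lin and Zrnic [4], and the importance-sampled game comes from [1]. Later work on inference, such as [5], studies retraining and stable points. To our knowledge, the dimension dependence of the sampled game has not been studied.

**Importance sampling.** Optimizing a reweighted sample is classical [7], and sample average approximation of Nash equilibria is analyzed in [8]. Chatterjee and Diaconis [6] determine the sample size for a single target distribution. Cortes, Mansour and Mohri [10] give learning bounds for unbounded weights. Swaminathan and Joachims [11] observed that minimizers of reweighted risks depend on shifts of the loss, and called the effect propensity overfitting. Theorem 5 determines its cost under the best proposal. One of its upper bounds is the sensitivity sampling of Langberg and Schulman [13], and one of its lower bounds follows the argument of [6]. Truncating weights is a standard remedy [12].

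**Empirical landscapes.** With sub-Gaussian gradients and further regularity, critical points of an empirical risk match those of the population risk after about $d\log d$ samples [9]. Importance weights violate that tail condition. Our main contributions are the index criterion, the spurious equilibria and their sharp threshold. The proofs borrow restricted isometry estimates [17] and the leave-one-out method [18].

### 1.3 Notation and Definitions

We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_F$ for the Frobenius norm. For $\theta=(\theta^1,\dots,\theta^m)\in\mathbb R^{md}$, the matrix $\Pi_i$ keeps block $i$ and sets the others to zero. The number of players $m$ is fixed, $d\to\infty$, and $n=n(d)$. "With high probability" means with probability tending to one. Positive constants $c,C$ may change between lines and never depend on $d$ or $n$.

## 2 Preliminaries

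### 2.1 Problem Setup

We condition on the fitted atlas, so all randomness comes from the Monte Carlo draws. These are independent within and across players. Player $i$ chooses $\theta^i\in\Theta_i$ and has plug-in risk $\mathrm{PR}_i(\theta)=\int\ell_i(\theta,z)p_i(\theta,z)\,dz$. Let $\Theta=\prod_i\Theta_i$.

The *sampled game* has the objectives (1). As in [1], its solutions are defined by the first-order equations:
$$
\widehat G(\theta)=\sum_i\Pi_i\nabla\widehat{\mathrm{PR}}_i(\theta),\qquad
\widehat{\mathrm{sol}}=\{\theta\in\Theta:\widehat G(\theta)=0\}.
$$
This set contains every interior Nash equilibrium of the sampled game. An equilibrium is *strict* if each action is its player's unique global best response.

### 2.2 Location Atlases and the Reaction Index

**Assumption 1.** The following hold for fixed positive constants $R_i,C_0,c_0,\alpha$.

1. (Location atlas) $\Theta_i$ is the closed ball of radius $R_i$ about the origin of $\mathbb R^d$. The density $p_i(\theta,\cdot)$ is that of $N(b_i+A_i\theta,I_d)$, with $\|b_i\|,\|A_i\|\le C_0$. The proposal is $q_i=N(0,I_d)$.
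2. (Nonnegative losses) $\ell_i(\theta,z)=\|P_i\theta+Q_iz+r_i\|^2+c_i$, with $\|P_i\|,\|Q_i\|,\|r_i\|\le C_0$ and $0\le c_i\le C_0$. Either $c_i\ge c_0$ or $Q_i^\top Q_i\succeq c_0I$.
3. (Strong monotonicity) $\sum_i\Pi_i\nabla\mathrm{PR}_i(\theta)=H\theta$, with $H+H^\top\succeq2\alpha I$.
4. (Nondegeneracy) With $J_i=H^{-1}\Pi_iA_i^\top$, the limits
$$
\tau_i=\lim\frac{\operatorname{tr}(A_iJ_i)}d,\qquad \upsilon_{ij}=\lim\frac{\|\Pi_jJ_i\|_F^2}d
$$
exist. For each $i$, either $\tau_i\ne0$ or $A_i=0$ for all $d$.

By the third condition, the plug-in Nash equilibrium is the origin.

**Definition 1.** We call $\tau_i$ the *reaction index* of player $i$. The *critical exponent* is
$$
\kappa=\max_{i:\,\tau_i<0}\ \min_j\frac{|\tau_i|R_j}{\sqrt{\upsilon_{ij}}},
$$
where $1/0=\infty$, and $\kappa=0$ if no index is negative.

Cauchy–Schwarz gives $\sum_j\upsilon_{ij}\ge\tau_i^2/C_0^2$, so $\kappa$ is finite.

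**Remark 1.** Add a small tax $\langle v,Z^i\rangle$ to the loss of player $i$. The equilibrium moves to $-J_iv$, and the mean of the taxed quantity changes by $-v^\top A_iJ_iv$. Thus $\tau_i<0$ says that a tax in a typical direction increases what it taxes, once all players have reacted.

## 3 Nash Equilibria

Throughout this section, put
$$
L=\log n,\qquad t=L^{2/3},\qquad B=1+\max_i\|Q_i\|_F^2,\qquad \varepsilon=B\sqrt{d/n}\;e^{3t}.
$$
Here $B\le Cd$ bounds the typical size of the losses, and $\varepsilon=B\sqrt d\,n^{-1/2+o(1)}$. In particular, $\varepsilon\to0$ if $n\ge(B^2d)^{1+\eta}$ for a fixed $\eta>0$.

### 3.1 Consistency

**Theorem 3 (Consistency).** *Suppose Assumption 1 holds and $n\ge d$. Each of the following holds with high probability.*

1. *If $\tau_i>0$ for every player with $A_i\neq0$, then every $\theta\in\widehat{\mathrm{sol}}$ satisfies $\|\theta\|\le C\varepsilon$.*
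2. *The same conclusion holds for indices of any sign if $\log n\ge(\kappa+\eta)\sqrt d$ for a fixed $\eta>0$.*
3. *If $n\ge d^6$, then for indices of any sign the sampled game has a strict Nash equilibrium with $\|\theta\|\le C\varepsilon$.*

So a correct equilibrium always appears after polynomially many draws. The signs decide whether distant ones appear with it.

### 3.2 Spurious Equilibria

**Theorem 4 (Spurious equilibria).** *Suppose Assumption 1 holds and some $\tau_i<0$. Fix $0<\eta<\kappa$, and let*
$$
d^6\le n\le e^{(\kappa-\eta)\sqrt d}.
$$
*With high probability, the sampled game has at least $\exp(cd/\log n)$ strict Nash equilibria that lie in the interior of $\Theta$ and satisfy $\|\theta\|\ge c$.*

Together with Theorem 3(2), this shows that $\kappa$ is the exact threshold. Each of these equilibria is held in place by about $d/\log^2n$ of one player's draws.

**Example 1.** Take two players with $R_1=R_2=R$, losses $\ell_i=\|z-\theta^i\|^2$, and
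$$
Z^1\sim N(a\theta^1+\gamma\theta^2,I_d),\qquad Z^2\sim N(\gamma\theta^1+a\theta^2,I_d),\qquad|\gamma|<1-a.
$$
With $D=(1-a)^2-\gamma^2$, direct calculation gives
$$
H=2(1-a)\begin{pmatrix}1-a&-\gamma\\-\gamma&1-a\end{pmatrix}\otimes I_d,\qquad
J_1=\frac a{2(1-a)D}\begin{pmatrix}1-a\\\gamma\end{pmatrix}\otimes I_d.
$$
Hence
$$
\tau_1=\tau_2=\frac{a\{a(1-a)+\gamma^2\}}{2(1-a)D}.
$$
The indices are negative exactly when $a<0<a(1-a)+\gamma^2$, and then $\kappa=R\{a+\gamma^2/(1-a)\}$. This includes $a=-\gamma^2/2$ with $\gamma\ne0$ arbitrarily small.

**Remark 2.** The choice suggested in [1] is to take $n$ to be a fixed power of $N$. If an index is negative, this choice falls under Theorem 4 whenever $\log^2N\ll d\le n^{1/6}$. There is no conflict with the fixed-dimensional limit in [1].

**Remark 3.** Parts 1 and 2 of Theorem 3 concern the first-order equations and do not exclude equilibria on the boundary of $\Theta$. Theorem 4 shows that passing the Nash test in the sampled game does not certify a solution. It makes no claim about which equilibrium a particular solver finds.

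### 3.3 Other Proposals

A better proposal cannot lower the threshold in general. Consider any nodes $z_1,\dots,z_n$ and weights $\omega_k>0$, and approximate the mean of $f$ under $N(\mu,I_d)$ by
$$
\sum_k\omega_k\,e^{\langle\mu,z_k\rangle-\|\mu\|^2/2}f(z_k).\tag{2}
$$
Importance sampling from any proposal has this form. Call the rule *$\eta$-admissible* if the nodes with $\|z_k\|\ge(1-\eta)\sqrt d$ carry at least a fraction $1/d$ of $\sum_k\omega_k$. This is a very weak requirement, since that region has Gaussian probability tending to one.

**Proposition 1.** *Fix $0<a\le1/3$ and $\eta>0$. Two players choose $x$ and $y$ in the unit ball of $\mathbb R^d$, with losses $1+\|x\|^2/2$ and $1+\|y-x\|^2/2$. Their distributions are $N(ax-y,I_d)$ and $N(0,I_d)$. This game has $\kappa=1-a$.*

1. *For large $d$, every $\eta$-admissible rule with $\log n\le(\kappa-2\eta)\sqrt d$ produces a Nash equilibrium with $\|x\|=\|y\|=1$.*
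2. *With the standard Gaussian proposal and $\log n\ge(\kappa+\eta)\sqrt d$, all Nash equilibria of the sampled game have norm $o(1)$ with high probability.*

### 3.4 Trimmed Equations

Let $\chi$ equal $1$ on $(-\infty,t]$, equal $0$ on $[t+1,\infty)$, and be linear in between. Define $\widetilde G$ by multiplying the contribution of each draw $Z_k^i$ to $\widehat G(\theta)$ by $\chi(\langle A_i\theta,Z_k^i\rangle)$.

**Corollary 1.** *Suppose Assumption 1 holds and $\varepsilon\to0$. For indices of any sign, with high probability $\widetilde G$ has a zero in $\Theta$, and all such zeros have norm at most $C\varepsilon$.*

## 4 Special Case: Single-player Performative Prediction

### 4.1 Location Atlases

When $m=1$, the matrix $AJ=AH^{-1}A^\top$ is positive semidefinite, so the index cannot be negative.

**Corollary 2.** *Suppose Assumption 1 holds with $m=1$, and $\varepsilon\to0$. With high probability, every global minimizer and every stationary point of $\widehat{\mathrm{PR}}$ in $\Theta$ has norm at most $C\varepsilon$.*

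### 4.2 Arbitrary Atlases

Now let $\{p_\theta\}_{\theta\in\Theta}$ be any family of densities with $|\Theta|\ge2$ and pseudo-dimension at most $v$, where $v\ge1$. Write $P_\theta$ for the corresponding laws and $\bar p=\sup_\theta p_\theta$. We assume the usual pointwise measurability of the function classes involved. Define
$$
\mathsf M_\delta=\inf\Big\{\int g:\ g\ge0,\ \sup_\theta\int(p_\theta-g)_+\le\delta\Big\},\qquad
\mathsf S_\delta=\inf\Big\{\int_A\bar p:\ \sup_\theta P_\theta(A^c)\le\delta\Big\}.
$$
In the first quantity, each distribution discards its own exceptional mass. In the second, all must discard the same set. The logarithm of $\mathsf M_\delta$ is a smooth max-information (compare [16]). The quantity $\mathsf S_\delta$ trims the Shtarkov integral [14], which is studied for Gaussian location families in [15].

Call $\theta$ *bad* if $\mathrm{PR}(\theta)>\inf\mathrm{PR}+\delta$. A pair $(q,n)$ is *accurate* for a loss if, with probability at least $3/4$,
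$$
\inf_{\theta\text{ bad}}\widehat{\mathrm{PR}}(\theta)>\inf_{\theta\in\Theta}\widehat{\mathrm{PR}}(\theta).
$$
Let $n^+(\delta)$ be the least $n$ for which a single proposal is accurate for all $[0,1]$-valued losses such that $\{\ell(\theta,\cdot)\}_\theta$ has pseudo-dimension at most $v$. Define $n^-(\delta)$ in the same way for $[-1,0]$-valued losses. The two classes describe the same population problems.

**Theorem 5 (Sample size under the best proposal).** *Let $0<\delta<1/2$ and $\delta'=\delta/20$. For a universal constant $C$,*
$$
\frac{\mathsf M_\delta}2\le n^+(\delta)\le\frac{Cv}{\delta^2}\,\mathsf M_{\delta'}\log(4\mathsf M_{\delta'}),\qquad
\frac{\mathsf S_\delta}{16}\le n^-(\delta)\le\frac{Cv}{\delta^2}\,\mathsf S_{\delta'}\log(4\mathsf S_{\delta'}).
$$

**Corollary 3.** *Take $P_\theta=N(\theta,I_d)$ with $\|\theta\|\le R$, and $v=d+2$. For fixed $R$ and $\delta$,*
$$
n^+(\delta)\le Cd,\qquad c\,e^{R\sqrt d}\le n^-(\delta)\le Cd^{3/2}e^{R\sqrt d}.
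$$
*The failure also occurs for a smooth strongly convex loss. Let $R=1$ and $\ell=\|\theta\|^2-2$. For large $d$, every $\eta$-admissible rule with $\log n\le(1-2\eta)\sqrt d$ has all its minimizers on the unit sphere, where the plug-in risk is largest.*

## A Theoretical proofs

### A.1 Nash equilibria

#### A.1.1 Auxiliary lemmas

Assume $n\ge d$. Label all $mn$ draws by one index $k$, and let $i(k)$ be the owner of $Z_k$. Write $w_i=p_i/q_i$. For $i=i(k)$, the contribution of draw $k$ to (1) is
$$
\lambda_k(\theta)=\frac1n\,e^{\langle A_i\theta,Z_k\rangle+\varphi_k(\theta)},\qquad
\varphi_k(\theta)=\log\ell_i(\theta,Z_k)+\langle b_i,Z_k\rangle-\tfrac12\|b_i+A_i\theta\|^2.
$$
Call draw $k$ *heavy* at $\theta$ if $\langle A_i\theta,Z_k\rangle>t$, and put $\chi_k(\theta)=\chi(\langle A_i\theta,Z_k\rangle)$.

**Lemma 1.** *With high probability, every draw satisfies*
$$
|\langle b_{i(k)},Z_k\rangle|\le t,\qquad\|Z_k\|\le\sqrt d+t,\qquad\sup_\Theta\chi_k\lambda_k\le\varepsilon/d,
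$$
*and for every player $i$ and $r=0,1,2$,*
$$
\sup_{\theta\in\Theta}\Big\|\sum_{k:\,i(k)=i}\chi_k(\theta)\nabla^r\lambda_k(\theta)-\nabla^r\mathrm{PR}_i(\theta)\Big\|\le\varepsilon.
$$

*Proof.* Fix a player and drop its index. Let
$$
T=\{z:\ |\langle b,z\rangle|\le t,\ \|Qz\|\le\sqrt B+t,\ \|z\|\le\sqrt d+t\}.
$$
For each $\theta\in\Theta$, Gaussian concentration shows that $T^c\cup\{\langle A\theta,z\rangle>t\}$ has probability at most $Ce^{-ct^2}$, under both $q$ and $p(\theta,\cdot)$. Since $t^2/L\to\infty$, all draws lie in $T$ with high probability.

For a unit vector $u$, differentiation in $\theta$ gives
$$
|\partial_u^r(w\ell)|\le Cw\,(1+\|Qz\|^2)(1+\langle Au,z\rangle^2).\tag{3}
$$
Set $f_{\theta,u}(z)=1_T(z)\,\chi(\langle A\theta,z\rangle)\,\partial_u^r(w\ell)(\theta,z)$. By (3) and Cauchy–Schwarz under $p(\theta,\cdot)$,
$$
|\mathbb E_qf_{\theta,u}-\partial_u^r\mathrm{PR}(\theta)|\le CBe^{-ct^2}\le B/n.
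$$

On the support of $f_{\theta,u}$ we have $w\le e^{2t+1}$. Therefore $|f_{\theta,u}|\le\Gamma(1+\langle Au,z\rangle^2)$ with $\Gamma=CBt^2e^{2t}$. Likewise $\chi_k\lambda_k\le\Gamma/n\le\varepsilon/d$.

Thus $f_{\theta,u}$ has sub-exponential norm at most $C\Gamma$. By Bernstein's inequality [19, Theorem 2.8.1], its sample mean is within $C\Gamma(\sqrt{x/n}+x/n)$ of its expectation with probability at least $1-2e^{-x}$.

The map $(\theta,u)\mapsto f_{\theta,u}(z)$ is $n^C$-Lipschitz uniformly in $z$. A net of mesh $n^{-C-1}$ has logarithmic size $O(dL)$. Take $x$ to be a large multiple of $dL$ and apply a union bound. Since $d\le n$, the total error is at most $C\Gamma L\sqrt{d/n}\le\varepsilon$ for large $d$. The supremum over $u$ gives the stated norms, because the matrices for $r=2$ are symmetric. ∎

**Lemma 2.** *There is a constant $C_1$ such that, with high probability, at most $C_1d/t^2$ draws are heavy at any $\theta\in\Theta$. Moreover, uniformly over nonempty sets $S$ with $|S|\le C_1d/t^2$, the following hold in operator norm:*
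$$
d^{-1}\big(\langle Z_k,Z_l\rangle\big)_{k,l\in S}=I+o(1),\tag{4}
$$
$$
d^{-1}\big(\langle Z_k,A_{i(k)}J_{i(l)}Z_l\rangle\big)_{k,l\in S}=\operatorname{diag}(\tau_{i(k)})+o(1),\tag{5}
$$
$$
d^{-1}\big(\langle\Pi_jJ_{i(k)}Z_k,\Pi_jJ_{i(l)}Z_l\rangle\big)_{k,l\in S}=\operatorname{diag}(\upsilon_{i(k)j})+o(1).\tag{6}
$$

*Proof.* Fix a $d\times d$ matrix $X$ with $\|X\|\le C$. For a set $S$ of size $s$, let $Z_S$ have the draws in $S$ as its columns. For unit vectors $u,u'\in\mathbb R^s$, the variable $u^\top Z_S^\top XZ_Su'$ is a Gaussian quadratic form with mean $\langle u,u'\rangle\operatorname{tr}X$. Its matrix has operator norm at most $C$ and Frobenius norm at most $C\sqrt d$.

By the Hanson–Wright inequality [19, Theorem 6.2.1], it deviates from its mean by more than $C(\sqrt{dx}+x)$ with probability at most $2e^{-x}$. Take $x$ to be a large multiple of $sL$. A union bound over two $1/4$-nets, the at most $(mn)^s$ sets, and all $s\ge1$ shows that with high probability
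$$
\|Z_S^\top XZ_S-(\operatorname{tr}X)I\|\le C(\sqrt{dsL}+sL)\quad\text{for all }S.\tag{7}
$$

If $S$ is the heavy set at some $\theta\in\Theta$, then (7) with $X=I$ gives $st^2\le C\|Z_S\|^2\le C(d+sL)$. Hence $s\le C_1d/t^2$.

For any set of this size, $sL\le C_1dL^{-1/3}=o(d)$. Apply (7) to the finitely many matrices $I$, $A_iJ_{i'}$ and $J_i^\top\Pi_jJ_{i'}$. Grouping rows and columns by owner gives (4)–(6). ∎

From now on we work on the events of both lemmas. If $C_1d/t^2\ge1$, then (4) gives $\|Z_k\|^2=(1+o(1))d$ for every draw. On any fixed ball $\|\theta\|\le K$, Assumption 1(2) then gives $c\le\ell_i(\theta,Z_k)\le Cd$. Since also $\|\nabla\ell_i\|\le C\sqrt{\ell_i}$ and $\|\nabla^2\ell_i\|\le C$, we have on that ball
$$
\|\nabla\varphi_k\|+\|\nabla^2\varphi_k\|\le C,\qquad-t-C\le\varphi_k\le\log d+t+C.\tag{8}
$$

#### A.1.2 Proof of Theorem 3, parts 1 and 2

Let $\theta\in\widehat{\mathrm{sol}}$, and let $S$ be its heavy set. If $S$ is empty, Lemma 1 gives $\|H\theta\|\le\sqrt m\,\varepsilon$, and we are done.

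Otherwise put $y_k=(1-\chi_k(\theta))\lambda_k(\theta)>0$ for $k\in S$. Since $\nabla\lambda_k=\lambda_k(A_{i(k)}^\top Z_k+\nabla\varphi_k)$, Lemma 1 and (8) turn $\widehat G(\theta)=0$ into
$$
\theta=-\sum_{k\in S}y_kJ_{i(k)}Z_k+\xi,\qquad
\|\xi\|\le C\varepsilon+C\sqrt{|S|}\,\|y\|\le C\varepsilon+o(\sqrt d\,\|y\|).\tag{9}
$$
By (6), this implies
$$
\|\theta\|\le C\sqrt d\,\|y\|+C\varepsilon.\tag{10}
$$

*Part 1.* Heavy draws belong to players with $A_i\neq0$, whose indices are positive. By (9), (4) and (5),
$$
0\le\sum_{k\in S}y_k\langle A_{i(k)}\theta,Z_k\rangle\le-cd\|y\|^2+C\sqrt d\,\|y\|\,\|\xi\|.
$$
The bound on $\xi$ now gives $\sqrt d\,\|y\|\le C\varepsilon$, and (10) completes the proof.

*Part 2.* We show that a nonempty $S$ is impossible. Here $\varepsilon\le e^{-c\sqrt d}$. Summing (6) over $j$ and using (9) gives $\sqrt d\,\|y\|\le C(\|\theta\|+\|\xi\|)$. Hence $\sqrt d\,\|y\|\le C$ and $\|\xi\|=o(1)$.

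Some draw is heavy, so $\|\theta\|\ge ct/\sqrt d$. By (10), $\|y\|\ge ct/d$. As $|S|\le d$, some $k\in S$ has $\lambda_k(\theta)\ge y_k\ge d^{-2}$. With $i=i(k)$, the bound (8) gives
$$
\langle A_i\theta,Z_k\rangle=\log(n\lambda_k)-\varphi_k\ge(1-o(1))L\ge(\kappa+\eta-o(1))\sqrt d.
$$
On the other hand, (9) and (5) give $\langle A_i\theta,Z_k\rangle=-\tau_id\,y_k+o(\sqrt d)$. Therefore $\tau_i<0$ and
$$
|\tau_i|\sqrt d\,y_k\ge\kappa+\eta-o(1).
$$
But (9) and (6) give $R_j^2\ge\|\theta^j\|^2\ge\upsilon_{ij}\,d\,y_k^2-o(1)$ for every $j$. By Definition 1, $|\tau_i|\sqrt d\,y_k\le\kappa+o(1)$, a contradiction. ∎

#### A.1.3 Proof of Theorem 4 and of Theorem 3, part 3

In both statements $n\ge d^6$, so
$$
d\varepsilon\le Cd^{5/2}n^{-1/2+o(1)}\to0.\tag{11}
$$

For Theorem 4, let player $i$ attain the maximum in Definition 1. Write $\tau=-\tau_i>0$, $A=A_i$ and $J=J_i$. Put
$$
s=\lfloor(\kappa-\eta)^2d/L^2\rfloor\ge1.
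$$
Then $(\kappa-\eta)^2/2\le sL^2/d\le(\kappa-\eta)^2$. In particular $sL/d\to0$, and Lemma 2 applies to sets of size $s$.

Fix $s$ labels of draws of player $i$. Call these draws *chosen*, and collect them in $Z=[Z_1,\dots,Z_s]$. We construct an equilibrium at which exactly the chosen draws are heavy.

**Step 1: prescribing the weights.** For $x\in[0,2L/\tau]^s$ and $\|e\|\le1$, consider
$$
H\theta+e+\frac1d\sum_{k=1}^sx_k\Pi_i\big(A^\top Z_k+\nabla\varphi_k(\theta)\big)=0.\tag{12}
$$
Here $x_k/d$ stands for $\lambda_k(\theta)$, and $e$ stands for the sampling error of the unchosen draws.

By (4), $\|H^{-1}e+JZx/d\|\le K-1$ for a constant $K$. On the ball of radius $K$, the remaining nonlinear term has size and Lipschitz constant $O(sL/d)=o(1)$, by (8). The contraction principle gives a unique solution $\theta(x,e)$ in that ball. Together with implicit differentiation, this yields
$$
\theta(x,e)=-H^{-1}e-\frac{JZx}d+o(1),\qquad\partial_x\theta=-\frac{JZ}d+o(d^{-1/2}),\qquad\|\partial_e\theta\|\le C.\tag{13}
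$$
For the middle estimate, we used that the matrix with columns $\nabla\varphi_k$ has norm $O(\sqrt s)=o(\sqrt d)$.

Define
$$
\rho_k(x,e)=\langle A\theta(x,e),Z_k\rangle+\varphi_k(\theta(x,e))-\tau x_k.
$$
By (13) and (5),
$$
\|\partial_x\rho\|=\|-Z^\top AJZ/d-\tau I\|+o(1)=o(1),\qquad\|\partial_e\rho\|\le C\sqrt d.\tag{14}
$$

**Step 2: making the weights self-consistent.** The requirement $x_k/d=\lambda_k(\theta(x,e))$ is equivalent to
$$
x_k=\tau^{-1}\{\log(nx_k/d)-\rho_k(x,e)\},\qquad k=1,\dots,s.\tag{15}
$$
Clip each right side to $\mathcal I=[L/(2\tau),2L/\tau]$. The logarithm is $O(1/L)$-Lipschitz on $\mathcal I$. By (14), the clipped map is therefore an $o(1)$-contraction of $\mathcal I^s$. It has a unique fixed point $x(e)$, which is $C\sqrt d$-Lipschitz in $e$. We show that no coordinate is actually clipped.

Fix $k$ and take $e=0$. Let $x^{(k)}$ have $k$th coordinate zero, and let its other coordinates solve their clipped equations. Put $\theta^{(k)}=\theta(x^{(k)},0)$.

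The system defining $(x^{(k)},\theta^{(k)})$ does not involve $Z_k$, and on our events it has a unique solution with $\|\theta^{(k)}\|\le K$. Set $\theta^{(k)}=0$ whenever the system is undefined or has no such unique solution. Then $\theta^{(k)}$ is bounded and independent of $Z_k$. A Gaussian union bound gives $\max_k|\langle A\theta^{(k)},Z_k\rangle|\le t$ with high probability.

Comparing the clipped equations in the coordinates other than $k$ gives
$$
\|x(0)-x^{(k)}\|\le x_k(0)+o(1)\,\|x(0)-x^{(k)}\|,
$$
so this distance is $O(L)$. By (14) and (11), uniformly in $k$ and in $\|e\|\le\sqrt m\,\varepsilon$,
$$
\rho_k(x(e),e)=\rho_k(x^{(k)},0)+o(L)=\varphi_k(\theta^{(k)})+o(L).
$$
Now use (8) and $\log d\le L/6$. The right side of (15), evaluated at $x(e)$, lies in
$$
\big[(2/3-o(1))L/\tau,\ (1+o(1))L/\tau\big].\tag{16}
$$
This interval is inside $\mathcal I$. Hence $x(e)$ solves (15), and its coordinates lie in (16).

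**Step 3: restoring the other draws.** Let $\vartheta(e)=\theta(x(e),e)$ and $\theta^\circ=\vartheta(0)$. By (13), $\vartheta$ is $C$-Lipschitz. By (13) and (6),
$$
\|\Pi_j\theta^\circ\|^2=\upsilon_{ij}\|x(0)\|^2/d+o(1).
$$
The interval (16) and the choice of $s$ now give
$$
\|\theta^\circ\|\ge c,\qquad\|\Pi_j\theta^\circ\|\le(1-\eta/\kappa)R_j+o(1)\quad\text{for all }j.
$$
So the ball $U$ of radius $d^{-1/2}$ about $\theta^\circ$ lies in the interior of $\Theta$.

With the same convention as in Step 2, $\theta^\circ$ is bounded and depends only on the chosen draws. With high probability, every unchosen draw therefore has $\langle A_{i(k)}\theta^\circ,Z_k\rangle\le t/2$. Every chosen draw has $\langle A\theta^\circ,Z_k\rangle\ge(2/3-o(1))L$, by (15) and (8). These inner products vary by $O(1)$ over $U$. Thus, throughout $U$, we have $\chi_k=0$ for chosen draws and $\chi_k=1$ for all others.

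Let $F_j$ be the sum of $\lambda_k$ over the unchosen draws of player $j$. By Lemma 1, $F_j$ and its first two derivatives are within $\varepsilon$ of those of $\mathrm{PR}_j$ on $U$. By (11), $\vartheta(e)\in U$ for $\|e\|\le\sqrt m\,\varepsilon$. Hence the continuous map
$$
e\longmapsto\sum_j\Pi_j\nabla F_j(\vartheta(e))-H\vartheta(e)
$$
sends the ball of radius $\sqrt m\,\varepsilon$ into itself. Brouwer's theorem gives a fixed point $e$. By (12) and (15), the point $\hat\theta=\vartheta(e)$ satisfies $\widehat G(\hat\theta)=0$, and $\|\hat\theta-\theta^\circ\|\le C\varepsilon$.

**Step 4: global best responses.** Let $\Delta=\Pi_j\Delta$ be a feasible deviation of player $j$. The risk $\mathrm{PR}_j$ is $\alpha$-strongly convex in that player's action. We claim that
$$
F_j(\hat\theta+\Delta)\ge F_j(\hat\theta)+\langle\nabla F_j(\hat\theta),\Delta\rangle+\tfrac\alpha4\|\Delta\|^2.\tag{17}
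$$
If $\|\Delta\|\le d^{-1/2}/2$, the segment lies in $U$, and the Hessian bound from Step 3 gives (17).

For larger deviations, nonnegativity of the loss and Lemma 1 give $F_j\ge\mathrm{PR}_j-\varepsilon-s\varepsilon/d$ on all of $\Theta$. Therefore
$$
F_j(\hat\theta+\Delta)\ge F_j(\hat\theta)+\langle\nabla F_j(\hat\theta),\Delta\rangle+\tfrac\alpha2\|\Delta\|^2-C\varepsilon.
$$
Since $\|\Delta\|^2\ge1/(4d)$, the claim follows from (11).

For a chosen draw, (8) and the inequality $e^u\ge1+u$ give
$$
\lambda_k(\hat\theta+\Delta)\ge\lambda_k(\hat\theta)+\langle\nabla\lambda_k(\hat\theta),\Delta\rangle-C\lambda_k(\hat\theta)\|\Delta\|^2.
$$
The chosen values $\lambda_k(\hat\theta)$ sum to $O(sL/d)=o(1)$. If $j=i$, add these inequalities to (17). For every $j$, the linear terms then sum to zero because $\widehat G(\hat\theta)=0$. Hence
$$
\widehat{\mathrm{PR}}_j(\hat\theta+\Delta)\ge\widehat{\mathrm{PR}}_j(\hat\theta)+\tfrac\alpha8\|\Delta\|^2,
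$$
so $\hat\theta$ is a strict Nash equilibrium.

**Step 5: counting.** By exchangeability, the construction fails with the same probability $o(1)$ for every set of $s$ labels. By Markov's inequality, at least half of these sets succeed with high probability. Different sets give different equilibria, since the heavy set at $\hat\theta$ is the chosen set. Their number is at least
$$
\tfrac12\binom ns\ge\tfrac12(n/d)^s\ge\exp(cd/L).
$$
This proves Theorem 4.

For Theorem 3(3), choose no draws, so that $\theta^\circ=0$ and $\vartheta(e)=-H^{-1}e$. Since $\|Z_k\|\le\sqrt d+t$, no draw is heavy anywhere on $U$. The Brouwer argument of Step 3 and the proof of (17) apply unchanged. ∎

#### A.1.4 Proof of Proposition 1

Here $H(x,y)=(x,y-x)$, $A_1=(aI,-I)$ and $A_2=0$. Both blocks of $J_1$ equal $aI$. Thus $\tau_1=-a(1-a)$, $\upsilon_{11}=\upsilon_{12}=a^2$ and $\kappa=1-a$. Under any rule, the second player's best response is $y=x$.

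*Part 1.* Normalize $\sum_k\omega_k=1$, and let $\Lambda(\mu)=\log\sum_k\omega_ke^{\langle\mu,z_k\rangle}$. This function is convex with $\Lambda(0)=0$. By admissibility, some node has $\omega_k\ge1/(nd)$ and $\|z_k\|\ge(1-\eta)\sqrt d$. Hence
$$
\langle\nabla\Lambda(\mu),\mu\rangle\ge\Lambda(\mu),\qquad\max_{\|\mu\|=r}\Lambda(\mu)\ge r(1-\eta)\sqrt d-\log(nd).\tag{18}
$$
Let $\mu$ maximize $\Lambda$ on the sphere of radius $1-a$. Then $\nabla\Lambda(\mu)=\zeta\mu$ for a scalar $\zeta$, and (18) shows that $\zeta\to\infty$. Put $y=-\mu/(1-a)$, a unit vector.

The logarithm of the first player's objective is
$$
\log(1+\|x\|^2/2)-\tfrac12\|ax-y\|^2+\Lambda(ax-y).
$$
It is convex in $x$ on the unit ball, because the first term has Hessian at least $\frac29I$ and $a^2\le\frac19$. Its gradient at $x=y$ is $\{\frac23+a(1-a)(1-\zeta)\}\,y$, a negative multiple of $y$ for large $d$. So $x=y$ is a global best response on the ball.

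*Part 2.* At any equilibrium $y=x$, so $\|ax-y\|\le1-a$. By Lemma 2, at most $d$ draws are heavy there, and each has norm $(1+o(1))\sqrt d$. Their total contribution to the gradient is at most $Cd^{3/2}e^{(1-a+o(1))\sqrt d}/n=o(1)$.

Lemma 1 therefore gives $\nabla_x\widehat{\mathrm{PR}}_1=x+o(1)$. Optimality of $x$ on the ball requires $\langle\nabla_x\widehat{\mathrm{PR}}_1,x\rangle\le0$, so $\|x\|=o(1)$. ∎

#### A.1.5 Proof of Corollary 1

Lemma 1 gives $\|\widetilde G(\theta)-H\theta\|\le\sqrt m\,\varepsilon$ on $\Theta$, which bounds every zero. The continuous map $\theta\mapsto\theta-H^{-1}\widetilde G(\theta)$ sends the ball of radius $\sqrt m\,\varepsilon/\alpha$ into itself. Brouwer's theorem then supplies a zero. ∎

### A.2 Single-player performative prediction

#### A.2.1 Proof of Corollary 2

Stationary points are covered by Theorem 3(1). By Lemma 1 and nonnegativity of the loss, $\widehat{\mathrm{PR}}\ge\mathrm{PR}-\varepsilon$ on $\Theta$. No draw is heavy at the origin, so $\widehat{\mathrm{PR}}(0)\le\mathrm{PR}(0)+\varepsilon$. A global minimizer therefore has $\alpha\|\theta\|^2/2\le2\varepsilon$. For large $d$ it is interior, and hence stationary. ∎

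#### A.2.2 Proof of Theorem 5

Each loss used in the lower bounds consists of at most two functions of $z$, so it has pseudo-dimension at most one.

*Lower bound for $n^+$.* Suppose $(q,n)$ is accurate for the whole class. Fix $\theta_0$, and let $D=\{p_{\theta_0}>2nq\}$. Then $q(D)\le1/(2n)$, so all draws miss $D$ with probability at least $1/2$.

On that event, the loss $1\{\theta=\theta_0\}1_D(z)$ has $\widehat{\mathrm{PR}}\equiv0$. Accuracy forces $\theta_0$ not to be bad, which means $P_{\theta_0}(D)\le\delta$. Since $\theta_0$ was arbitrary, $g=2nq$ is feasible, and $\mathsf M_\delta\le2n$.

*Lower bound for $n^-$.* Let $D=\{\bar p>16nq\}$, and let $\pi$ be the probability that some draw lies in $D$. Write $\Phi(\theta)=n^{-1}\sum_kp_\theta(Z_k)/q(Z_k)$.

Fix $\theta_0$, and take the loss equal to $-1$ at $\theta_0$ and to $-1/2$ elsewhere. Every point other than $\theta_0$ is bad. By Markov's inequality, $\Phi(\theta_0)\le8$ with probability at least $7/8$. If, in addition, some draw lies in $D$, then some $\theta\neq\theta_0$ has $\Phi(\theta)>16$. In that case $\widehat{\mathrm{PR}}(\theta)<-8\le\widehat{\mathrm{PR}}(\theta_0)$, and the procedure fails. Hence $\pi\le1/4+1/8=3/8$.

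Next take the loss $-1\{\theta=\theta_0\}1_D(z)$. With probability at least $5/8$, its sampled risk vanishes identically. So no point can be bad, which means $P_{\theta_0}(D)\le\delta$. This holds for every $\theta_0$, and therefore $\mathsf S_\delta\le\int_{D^c}\bar p\le16n$.

*Upper bounds.* We may assume the relevant complexity is finite. For $n^+$, choose a feasible $g$ with $W=\int g\le2\mathsf M_{\delta'}$. For $n^-$, choose a feasible set $A$ and take $g=\bar p1_A$, with $W=\int g\le2\mathsf S_{\delta'}$. In both cases $W\ge1/2$ and $\sup_\theta\int(p_\theta-g)_+\le\delta'$.

Use the proposal $q=g/W$, and put
$$
f_\theta=\min(p_\theta/g,1)\,\ell(\theta,\cdot),\qquad\widetilde{\mathrm{PR}}(\theta)=\frac Wn\sum_kf_\theta(Z_k).
$$
Then $|f_\theta|\le1$, $\mathbb E_qf_\theta^2\le1/W$, and $|\mathbb E\widetilde{\mathrm{PR}}-\mathrm{PR}|\le\delta'$.

Each factor of $f_\theta$ ranges over a bounded class of pseudo-dimension at most $v$. The products therefore have uniform $L_2$ covering numbers at most $(C/u)^{Cv}$ at radius $u$ [20, Theorem 2.6.7]. For such a class with second moments at most $\sigma^2\le1$, the maximal inequality [21, Corollary 5.1] gives
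$$
\mathbb E\sup_\theta\Big|\frac1n\sum_kf_\theta(Z_k)-\mathbb E_qf_\theta\Big|\le C\Big\{\sigma\sqrt{\frac{v\log(C/\sigma)}n}+\frac{v\log(C/\sigma)}n\Big\}.
$$
Take $\sigma^2=\min(1,1/W)$ and $n\ge CvW\log(4W)/\delta^2$. By Markov's inequality, with probability at least $7/8$,
$$
\sup_\theta|\widetilde{\mathrm{PR}}(\theta)-\mathrm{PR}(\theta)|\le\delta/8+\delta'.
$$
For $n^-$, we have $p_\theta\le g$ on the support of $q$. Hence $\widetilde{\mathrm{PR}}=\widehat{\mathrm{PR}}$, and accuracy follows.

For $n^+$, we have $\widehat{\mathrm{PR}}\ge\widetilde{\mathrm{PR}}$. Fix $\theta_0$ with excess risk at most $\delta'$. The nonnegative difference $\widehat{\mathrm{PR}}(\theta_0)-\widetilde{\mathrm{PR}}(\theta_0)$ has mean at most $\delta'$, so it is at most $8\delta'$ with probability at least $7/8$. On both events,
$$
\widehat{\mathrm{PR}}(\theta_0)\le\inf\mathrm{PR}+0.625\,\delta,\qquad\inf_{\theta\text{ bad}}\widehat{\mathrm{PR}}(\theta)\ge\inf\mathrm{PR}+0.825\,\delta.
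$$
This proves accuracy. ∎

#### A.2.3 Proof of Corollary 3

The log-densities lie in a vector space of dimension $d+2$, which bounds the pseudo-dimension. Since $\mathbb E_\theta(p_\theta/p_0)\le e^{R^2}$, Markov's inequality shows that $g=e^{R^2}p_0/\delta$ is feasible. Thus $\mathsf M_\delta\le e^{R^2}/\delta$.

We have $\bar p(z)\le p_0(z)e^{R\|z\|}$ everywhere, and $\bar p(z)=p_0(z)e^{R\|z\|-R^2/2}$ for $\|z\|\ge R$. Gaussian concentration gives $\mathsf S_\delta\le e^{R\sqrt d+R^2/2}$. Any feasible $A$ has $P_0(A)\ge1/2$, so it meets $\{\|z\|\ge\sqrt d-C\}$ in a set of probability at least $1/4$. Hence $\mathsf S_\delta\ge ce^{R\sqrt d}$. Theorem 5 now gives the stated bounds.

For the last assertion, normalize the weights and define $\Lambda$ as in Section A.1.4. A minimizer of the sampled risk maximizes
$$
\psi(\theta)=\log(2-\|\theta\|^2)-\|\theta\|^2/2+\Lambda(\theta)
$$
over the unit ball. By (18), the maximum tends to infinity. The first two terms are bounded, so $\Lambda(\theta)\to\infty$ at every maximizer. Applying (18) again gives $\langle\nabla\psi(\theta),\theta\rangle\ge\Lambda(\theta)-3>0$ there. No maximizer can therefore be interior. ∎
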